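\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Minimal Control Time of Generic Spin Systems\\ with One Unbounded Input:\\ From Exponential to Polynomial Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


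\maketitle

\begin{abstract}
For a single-input bilinear system of $n$ spins with a drift of polynomial norm, the spanning-tree bound on the state-to-state control time is exponential in $n$. We prove that, with unbounded controls, the true time is generically polynomial. The control Hamiltonian may be any Hermitian matrix with rationally independent level spacings, such as almost every mixed-field Ising Hamiltonian on a connected graph. The drift may be any Hermitian matrix, perturbed at each site along the $X$ and $Z$ axes by independent random fields with densities at most $1/\eta$. If both Hamiltonians are real, then with probability at least $1-\delta$ every state can be steered exactly to every other in time $O(n\ln^4 n/(\eta\delta))$. Over this class of systems, the bound is optimal up to the logarithmic factor. For complex Hamiltonians, the time is polynomial in $n$, $1/(\eta\delta)$ and the norm of the drift. Nothing is assumed about the eigenvectors of the control Hamiltonian. Large controls are necessary: for Hamiltonians of polynomial norm, reaching all states in polynomial time requires doubly exponential amplitudes.
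\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{oes} the time needed to control a quantum system grow with the number of its particles, or with the dimension of its state space? For $n$ spins the dimension is $d=2^n$, so the two answers are exponentially far apart. When the control amplitude is bounded, counting arguments show that most states are out of reach in polynomial time \cite{Poulin,LloydMontangero}. Geometric control theory usually leaves the amplitude free, in order to isolate the limitation due to the drift, and these arguments then no longer decide the question.

With unbounded controls, minimal times can be computed for a few spins by symmetric-space methods \cite{Khaneja}. In arbitrary dimension, upper bounds come from a comparison with Riemannian metrics \cite{AgrachevChambrion}, or from sequences of two-level rotations along the interaction graph, whose edges are the entries of the drift in the eigenbasis of the control \cite{LeeArenz,Harmonique}. In particular, Chambrion \cite{Harmonique} bounds the state-to-state control time by the weight of a minimum spanning tree (MST) of this graph. Chambrion and Mendico \cite{Random,Critical} used this bound to study large \emph{generic} systems, modelled by a Haar-distributed eigenbasis, and compared the couplings with independent Gaussians. Their conjectures on the MST weight were proved by Vecer \cite{Vecer}.

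Two obstacles separate these results from systems of interacting spins. First, a spanning tree has $2^n-1$ edges, while the norm of a local drift is polynomial in $n$, so the MST bound is always exponential. Second, a generic spin chain has only $O(n)$ free coefficients. Its eigenbasis is not Haar-distributed, and its exponentially many couplings are far from independent. Quantum chaos has been proposed as a resource for control \cite{Beringer}, but the random-matrix arguments given there do not cover few-body interactions. We know of no earlier subexponential bound on the control time of a generic single-input spin chain.

This paper gives such a bound. It takes the form of a smoothed analysis \cite{SpielmanTeng}: the eigenbasis of the control and the nominal drift are arbitrary, and the only randomness is a one-body field with $2n$ coefficients. The guiding observation is that a weak coupling imposes an approximate linear relation on this field, and that many independent relations rarely hold together.

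\emph{Contributions.} (i) For every non-resonant control Hamiltonian and every drift perturbed by a random field, we show that the control time with unbounded controls is $O(n\ln^4n)$ in probability for real Hamiltonians, and polynomial in $n$ and in the norm of the drift for complex ones (Section~\ref{SEC_problem}). (ii) The main step is a bound on the diameter of the interaction graph that holds in every fixed orthonormal basis (Section~\ref{SEC_diameter}). It is converted into a control by moving population along all edges at once (Section~\ref{SEC_steering}). (iii) We show that the bound for real Hamiltonians is optimal over its class up to the factor $\ln^4n$, and that the time becomes exponential for bounded amplitudes or for a commuting Ising control (Section~\ref{SEC_lower}).

\section{Problem Formulation}\label{SEC_problem}

Let $n\ge2$ and $d=2^n$, and let $X_j,Z_j$ be the Pauli matrices acting on the $j$-th factor of $\C^d=(\C^2)^{\otimes n}$. For Hermitian matrices $A$ and $B$, consider
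\begin{equation}\label{EQ_system}
\iu\dot\psi(t)=\big(A+u(t)B\big)\psi(t),\qquad \psi(t)\in\mathbb{S}^{2d-1},
\end{equation}
where $u$ is real, piecewise continuous and subject to no bound. Let $\tau_{SS}$ be the infimum of the times $T$ such that every unit vector can be steered exactly to every other in time at most $T$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\be_j$ for coordinate vectors. The letter $C$ denotes universal constants. A Hamiltonian is \emph{real} if its entries in the computational basis are real, as for the Ising and Heisenberg models with fields along $X$ and $Z$.

Let $(\phi_x)_{x\in\V}$ be an orthonormal eigenbasis of $B$, with eigenvalues $E_x$, and set $A_{xy}=\langle\phi_x,A\phi_y\rangle$. We call $B$ \emph{non-resonant} if $\sum_xc_xE_x\ne0$ for every nonzero integer vector $c$ with $\sum_xc_x=0$. The spectrum is then simple, and the gaps $E_x-E_y$, $x\ne y$, are pairwise distinct. Let $M_d$ be the MST weight for the edge weights $|A_{xy}|^{-1}$.

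\begin{proposition}[\cite{Harmonique}]\label{PRO_known}
If $B$ is non-resonant, then $\tau_{SS}\le\frac\pi2M_d$. For any $B$ and any non-scalar Hermitian $F$ commuting with $B$,
\begin{equation}\label{EQ_Ehrenfest}
\tau_{SS}\ge\big(\lambda_{\max}(F)-\lambda_{\min}(F)\big)/\|[A,F]\|.
\end{equation}
\end{proposition}

We use only \eqref{EQ_Ehrenfest}, which follows from $\frac{d}{dt}\langle\psi,F\psi\rangle=\langle\psi,\iu[A,F]\psi\rangle$. The upper bound is limited by the inequality $M_d\ge(2^n-1)/\|A\|$.

\emph{Generic control Hamiltonians.} For a connected graph $\mathcal G$ on the $n$ sites, let $\mathcal I_{\mathcal G}$ be the space of mixed-field Ising Hamiltonians
\begin{equation}\label{EQ_Ising}
\sum_j(\alpha_jZ_j+\beta_jX_j)+\sum_{\{j,k\}\in\mathcal G}J_{jk}Z_jZ_k .
\end{equation}
Lee, Pilatowsky-Cameo and Choi \cite{LeePilatowskyChoi} showed that generic local Hamiltonians are non-resonant. For completeness, the Appendix proves this fact in the form used here.

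\begin{proposition}\label{PRO_nonres}
Let $B^0$ be Hermitian, and let $\mathcal L\supset\mathcal I_{\mathcal G}$ be a real vector space of Hermitian matrices. Then Lebesgue-almost every $B\in B^0+\mathcal L$ is non-resonant.
\end{proposition}

\emph{Generic drifts.} For $h\in\R^{2n}$, set
\[
H(h)=\sum_{j=1}^n(h_jZ_j+h_{n+j}X_j).
\]

\begin{assumption}[Random field]\label{ASS_field}
$A=A^0+H(g)$, where $A^0$ is a fixed Hermitian matrix and $g_1,\dots,g_{2n}$ are independent, with densities bounded by $1/\eta$.
\end{assumption}

\begin{theorem}\label{THE_main}
Let Assumption~\ref{ASS_field} hold, let $B$ be a fixed non-resonant Hermitian matrix, and let $0<\delta<1$. With probability at least $1-\delta$,
\begin{align}
\tau_{SS}&\le C\,\frac{n\ln^4n}{\eta\delta}&&\text{if $A^0$ and $B$ are real,}\label{EQ_real}\\
\tau_{SS}&\le C\,\|A\|\,\frac{n^3\ln^8n}{(\eta\delta)^2}&&\text{in general.}\label{EQ_complex}
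\end{align}
\end{theorem}

A single event covers all pairs of states, and $C$ depends neither on $A^0$ nor on $B$. The natural local counterpart of the Haar model is a special case.

\begin{corollary}\label{COR_Ising}
Let $A$ and $B$ be of the form \eqref{EQ_Ising} on a connected graph, with all coefficients independent standard Gaussians. Then $\tau_{SS}\le Cn\ln^4n/\delta$ with probability at least $1-\delta$. If the graph is a chain, then also $\tau_{SS}\ge1/C$ with probability tending to $1$ as $n\to\infty$.
\end{corollary}

\emph{The diameter.} In place of $M_d$, we use the diameter of the interaction graph for an intrinsic metric in the sense of Davies \cite{Davies}. For $f\in\R^\V$, let $\osc f=\max f-\min f$ and
\begin{equation}\label{EQ_D}
\begin{aligned}
\Gamma f(x)&=\sum_y|A_{xy}|^2(f_x-f_y)^2,\\
D&=\sup\{\osc f:\ \Gamma f\le1\text{ on }\V\}.
\end{aligned}
\end{equation}
Since $\Gamma f\le1$ implies $|f_x-f_y|\le|A_{xy}|^{-1}$, one has $D\le M_d$. Theorem~\ref{THE_main} follows at once from Theorem~\ref{THE_diameter} and Proposition~\ref{PRO_steering} below.

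\section{The Diameter of the Interaction Graph}\label{SEC_diameter}

\begin{theorem}\label{THE_diameter}
Let Assumption~\ref{ASS_field} hold, let $(\phi_x)$ be any fixed orthonormal basis of $\C^d$, and let $0<\delta<1$. With probability at least $1-\delta$, one has $D\le Cn\ln^4n/(\eta\delta)$.
\end{theorem}

We explore $\V$ with random walks whose rates do not depend on $g$. When a walk uses an edge on which $A$ is small, we discard the direction of the field that is responsible, and start again. Discarding $r$ directions is exponentially unlikely in $r$, and the remaining directions still spread the walk over a fraction of order $16^{-r}$ of the basis.

\emph{Restricted walks.} Define $\ell_{xy}\in\C^{2n}$ by $\langle\phi_x,H(h)\phi_y\rangle=\ell_{xy}\cdot h$ for $h\in\R^{2n}$. For a subspace $W\subset\R^{2n}$ and an orthonormal basis $(h^a)$ of $W^\perp$, set
\begin{equation}\label{EQ_rates}
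q^W_{xy}=\sum_a|\ell_{xy}\cdot h^a|^2,\qquad x\ne y .
\end{equation}
The \emph{$W$-walk} is the continuous-time Markov chain on $\V$ with these jump rates. The rates are symmetric and decrease as $W$ grows. Pauli matrices being unitary, $\sum_yq^W_{xy}\le2n$.

To show that this walk spreads, we count the vertices of a cube that lie near a subspace. The proof combines the maximal-volume selection of rows \cite{MikhalevOseledets} with the Sauer--Shelah lemma \cite{Sauer}. The latter states that a subset of $\{\pm1\}^n$ that does not realise all sign patterns on any $k$ coordinates has at most $\sum_{i<k}\binom ni\le(n+1)^{k-1}$ elements.

\begin{lemma}\label{LEM_cube}
Let $U\subset\R^n$ be a subspace of dimension at most $r$, let $z\in\{\pm1\}^n$, and let $k\ge1$ be an integer. At most
\[
m_k=4^r(n+1)^{k-1}
\]
points $z'\in\{\pm1\}^n$ satisfy $\dist(z'-z,U)^2<k/8$.
\end{lemma}

\begin{IEEEproof}
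We may assume that $\dim U=r$ and $2r<n$.

\emph{Choice of coordinates.} We claim that there are a set $J$ of $2r$ coordinates and vectors $c_j\perp U$, $j\notin J$, such that $c_j-\be_j$ is supported on $J$ and $|c_j|^2\le2$. This is clear if $r=0$. Otherwise write $U=\{(b_j\cdot\xi)_j:\xi\in\R^r\}$, put $S_J=\sum_{i\in J}b_ib_i^T$, and choose $J$ of size $2r$ maximising $\det S_J$. The maximum is positive.

Fix $j\notin J$ and let $J'=J\cup\{j\}$. The $2r+1$ numbers $l_i=b_i^TS_{J'}^{-1}b_i$, $i\in J'$, sum to $r$, and $\det S_{J'\setminus\{i\}}=(1-l_i)\det S_{J'}$. By maximality $l_j$ is the smallest of them, so $l_j\le1/2$. Hence
\[
1+b_j^TS_J^{-1}b_j=\det S_{J'}/\det S_J\le2 .
\]
The vector $c_j=\be_j-\sum_{i\in J}(b_i^TS_J^{-1}b_j)\be_i$ is orthogonal to $U$, and its squared norm is the left-hand side.

\emph{Counting.} Split the points $z'$ under consideration into at most $4^r$ classes according to their restriction to $J$. Fix a class and a member $z^0$. Every member $z'$ satisfies $\dist(z'-z^0,U)<\sqrt{k/2}$, and $z'_j-z^0_j=c_j\cdot(z'-z^0)$ for $j\notin J$. Suppose that the class realises every pattern $\sigma\in\{\pm1\}^I$ on a set $I$ of $k$ coordinates. Then $I\cap J=\emptyset$ and, for every $\sigma$,
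\[
\sum_{j\in I}\sigma_j(\sigma_j-z_j^0)<\sqrt{k/2}\;\Big|\sum_{j\in I}\sigma_jc_j\Big| .
\]
Averaging over $\sigma$ gives $k<\sqrt{k/2}\sqrt{2k}=k$, a contradiction. The Sauer--Shelah lemma thus applies to each class.
\end{IEEEproof}

From now on, $t_*=72(1+\ln n)^2$.

\begin{lemma}\label{LEM_spread}
Let $\dim W=r$. If the $W$-walk started at some vertex lies in $S\subset\V$ at time $t_*$ with probability at least $7/8$, then $\#S>\frac12\,16^{-r}d$.
\end{lemma}

\begin{IEEEproof}
\emph{An uncertainty inequality.} Let $f$ be a probability vector on $\V$ and $F=\sum_xf_x\phi_x\phi_x^\dagger$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, set
\[
\mathcal E(f)=\sum_{x\ne y}q^W_{xy}(f_x-f_y)^2=\sum_a\|[H(h^a),F]\|_2^2 .
\]
The last expression can be evaluated in any basis of $\C^d$. Let $W_Z,W_X\subset\R^n$ be the projections of $W$ on the first and on the last $n$ coordinates. Their dimensions are at most $r$, and $W_Z^\perp\oplus W_X^\perp\subset W^\perp$.

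Denote by $F^Z_{zz'}$ the entries of $F$ in the joint eigenbasis of the $Z_j$, labelled by the eigenvalues $z\in\{\pm1\}^n$, and define $F^X_{zz'}$ likewise. The commutator with $\sum_jh_jZ_j$ multiplies $F^Z_{zz'}$ by $h\cdot(z-z')$, and similarly for $X$. Therefore
\[
\mathcal E(f)\ge\sum_{P\in\{Z,X\}}\sum_{z,z'}\dist(z-z',W_P)^2\,|F^P_{zz'}|^2 .
\]
Fix $k\ge1$. Let $F_P$ be the Hermitian operator obtained from $F$ by keeping only the entries $F^P_{zz'}$ with $\dist(z-z',W_P)^2<k/8$. Then
\[
\Delta:=\|F-F_Z\|_2^2+\|F-F_X\|_2^2\le8\,\mathcal E(f)/k .
\]
Moreover $\|F_Z\|_2^2+\|F_X\|_2^2=2|f|^2-\Delta$ and $\|F_Z-F_X\|_2^2\le2\Delta$, so that
\[
\tr(F_ZF_X)\ge|f|^2-\tfrac32\Delta .
\]
On the other hand, $F\succeq0$ gives $|F^P_{zz'}|\le\frac12(F^P_{zz}+F^P_{z'z'})$. By Lemma~\ref{LEM_cube} and $\tr F=1$, the moduli of the entries kept in $F_P$ sum to at most $m_k$. All inner products between the two bases have modulus $d^{-1/2}$, whence $\tr(F_ZF_X)\le m_k^2/d$. We have shown
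\begin{equation}\label{EQ_Nash}
|f|^2\le\frac{12}{k}\,\mathcal E(f)+\frac{m_k^2}{d},\qquad k\ge1 .
\end{equation}

\emph{Integration in time.} We apply Nash's method \cite{DiaconisSaloffCoste}. Let $p_t$ be the law of the walk and $\chi(t)=d\,|p_t|^2$, so that $\dot\chi=-d\,\mathcal E(p_t)\le0$. By \eqref{EQ_Nash}, $\dot\chi\le-k\chi/36$ as long as $\chi\ge\frac32m_k^2$. Thus $\chi$ falls from $\frac32m_{k+1}^2$ to $\frac32m_k^2$ in time at most $72\ln(n+1)/k$. Since $\chi(0)=2^n\le m_{n+1}^2$, summing over $1\le k\le n$ yields $\chi(t_*)\le\frac32\,16^r$. The Cauchy--Schwarz inequality gives $(7/8)^2\le\frac32\,16^r\,\#S/d$, and $49/96>1/2$.
\end{IEEEproof}

\emph{Safe subspaces.} Fix $\varepsilon>0$, to be chosen later. Let $p_t^{W,x}$ be the law of the $W$-walk started at $x$. For an ordered pair $e=(y,y')$ with $q_e^W>0$, set
\[
N_e^{W,x}=q^W_e\int_0^{t_*}p_t^{W,x}(y)\,dt,\qquad
\kappa_e^W=\frac{\varepsilon^2q_e^W}{|A_e|^2+\varepsilon^2q_e^W}.
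\]
Sums over $e$ are restricted to such pairs. The first quantity is the expected number of jumps along $e$ before time $t_*$. It does not depend on $g$, and
\begin{equation}\label{EQ_jumps}
\sum_eN_e^{W,x}\le2nt_* .
\end{equation}
The second depends on $g$, and is close to $1$ when the coupling $A_e$ is unusually weak. We call $W$ \emph{safe at $x$} if
\[
\sum_eN_e^{W,x}\kappa_e^W\le\tfrac1{16}.
\]

\begin{lemma}\label{LEM_safe}
Fix $g$ and let $L=4\sqrt{t_*}/\varepsilon$. If a subspace $W$ of dimension $r$ is safe at $x$, then every $f$ with $\Gamma f\le1$ satisfies
\[
\#\{y:\ |f_y-f_x|\le L\}>\tfrac12\,16^{-r}d .
\]
\end{lemma}

\begin{IEEEproof}
Run the $W$-walk from $x$ until time $t_*$, and mark each jump along $e$ independently with probability $\kappa_e=\kappa_e^W$. By safety, some jump is marked with probability at most $1/16$. Next, omitting superscripts,
\[
q_e(1-\kappa_e)\le q_e\sqrt{1-\kappa_e}=\varepsilon^{-1}|A_e|\sqrt{q_e\kappa_e}.
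\]
By the Cauchy--Schwarz inequality in $(t,e)$, the sum of $|f_y-f_{y'}|$ over the unmarked jumps has expectation at most
\[
\frac1\varepsilon\Big(\sum_eN_e\kappa_e\Big)^{1/2}\Big(\int_0^{t_*}\!\sum_yp_t(y)\,\Gamma f(y)\,dt\Big)^{1/2}\le\frac L{16}.
\]
It therefore exceeds $L$ with probability at most $1/16$. With probability at least $7/8$, the walk ends in $\{y:|f_y-f_x|\le L\}$, and Lemma~\ref{LEM_spread} applies.
\end{IEEEproof}

\emph{Discarding directions.} Let $q_e^W>0$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Since $q_e^W=|\Pi\re\ell_e|^2+|\Pi\im\ell_e|^2$, we can fix $\ell\in\{\re\ell_e,\im\ell_e\}$ with $|\Pi\ell|^2\ge q_e^W/2$. Put
\[
v=\Pi\ell/|\Pi\ell|,\qquad W[e]=W\oplus\R v .
\]
The corresponding real or imaginary part of $A_e=A^0_e+\ell_e\cdot g$ equals $|\Pi\ell|\,(v\cdot g-b)$, where $b$ depends on $g$ only through its projection onto $W$. Consequently,
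\begin{equation}\label{EQ_kappa}
\kappa_e^W\le\varphi(v\cdot g-b),\qquad\varphi(s)=\frac{2\varepsilon^2}{s^2+2\varepsilon^2},
\end{equation}
and $\int_\R\varphi=\sqrt2\,\pi\varepsilon$.

Starting from $W_0=\{0\}$, the recursion $W_i=W_{i-1}[e_i]$, over all admissible choices of the pairs $e_i$, generates a finite family of subspaces that does not depend on $g$. Let $R(x)$ be the least dimension of a member that is safe at $x$. A member with no successor has zero rates and is safe, so $R(x)$ exists and is at most $2n$.

\begin{lemma}\label{LEM_tail}
For all $x\in\V$ and $r\ge1$,
\[
\Prob\big(R(x)\ge r\big)\le(64\pi nt_*\varepsilon/\eta)^r .
\]
\end{lemma}

\begin{IEEEproof}
Consider the sum over all admissible sequences
\[
\Sigma=\sum_{e_1,\dots,e_r}\ \prod_{i=1}^rN_{e_i}^{W_{i-1},x}\,\kappa_{e_i}^{W_{i-1}} .
\]
If $R(x)\ge r$, none of the subspaces $W_0,\dots,W_{r-1}$ is safe at $x$. Summing over $e_r$, then over $e_{r-1}$, and so on, gives $\Sigma\ge16^{-r}$.

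Now fix a sequence. The associated vectors $v_1,\dots,v_r$ are orthonormal and deterministic. For a vector with independent coordinates of densities at most $1/\eta$, every $r$-dimensional orthogonal projection has density at most $(\sqrt2/\eta)^r$ (see \cite{RudelsonVershynin}, and \cite{Livshyts} for the constant). This applies to $(s_i)_{i\le r}=(v_i\cdot g)_{i\le r}$. The $i$-th shift $b$ in \eqref{EQ_kappa} is a function of $s_1,\dots,s_{i-1}$. Integrating successively in $s_r,\dots,s_1$, we get
\[
\E\prod_{i=1}^r\kappa_{e_i}^{W_{i-1}}\le(2\pi\varepsilon/\eta)^r .
\]
By \eqref{EQ_jumps}, $\E\,\Sigma\le(4\pi nt_*\varepsilon/\eta)^r$, and Markov's inequality concludes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{THE_diameter}]
Choose $\varepsilon$ so that $64\pi nt_*\varepsilon/\eta=2^{-9}\delta$. By Lemma~\ref{LEM_tail} and Markov's inequality, outside an event of probability at most $\sum_{r\ge1}(\delta/2)^r\le\delta$,
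\begin{equation}\label{EQ_few}
\#\{x:\ R(x)\ge r\}\le2^{-8r}d\qquad\text{for all }r\ge1 .
\end{equation}
Assume \eqref{EQ_few}, and let $\Gamma f\le1$. Suppose that $R(x)=r\ge1$. At most $16^{-r-1}d$ vertices have $R>r/2$, so Lemma~\ref{LEM_safe} provides a vertex $x'$ with $R(x')\le r/2$ and $|f_{x'}-f_x|\le L$. From any vertex, at most $2+\log_2n$ such steps lead to a vertex with $R=0$.

For two vertices with $R=0$, the sets of Lemma~\ref{LEM_safe} have more than $d/2$ elements each. They intersect, so the two values of $f$ differ by at most $2L$. Hence
\[
D\le2(3+\log_2n)L,\qquad L=\frac{2^{17}\pi\,n\,t_*^{3/2}}{\eta\delta},
\]
which is the claimed bound.
\end{IEEEproof}

\section{From the Diameter to the Control Time}\label{SEC_steering}

\begin{proposition}\label{PRO_steering}
Let $B$ be non-resonant and $D<\infty$. Then $\tau_{SS}\le Cn\|A\|D^2$. If $A$ and $B$ are real, then $\tau_{SS}\le58D$.
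\end{proposition}

As in \cite{AgrachevChambrion,Harmonique}, strong pulses set the phases at no cost, and the task is to move the populations. We first do so in a semidefinite relaxation, where a small part of the population serves as a catalyst. This device is adapted from the adversary method in quantum query complexity \cite{BelovsYolcu}.

We then return to \eqref{EQ_system} through the following known inequality. Call $\Xi$ a \emph{correlation matrix} if $\Xi\succeq0$ and its diagonal entries equal $1$. For a real correlation matrix $\hat\Xi$ and a real symmetric matrix $\hat M$ with zero diagonal, both of size $2d$,
\begin{equation}\label{EQ_Groth}
\tr(\hat M\hat\Xi)\le\gamma\max_{\sigma\in\{\pm1\}^{2d}}\sigma^T\hat M\sigma ,
\end{equation}
with $\gamma=C\ln d$ \cite{NRT,CharikarWirth}. If the two diagonal $d\times d$ blocks of $\hat M$ vanish, \eqref{EQ_Groth} is Grothendieck's inequality, and holds with $\gamma=1.79$ \cite{Krivine}.

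\begin{IEEEproof}[Proof of Proposition~\ref{PRO_steering}]
All matrices are written in the basis $(\phi_x)$, chosen real in the real case. Put $\Lambda=D$ in the real case and $\Lambda=\|A\|D^2$ in general.

\emph{Duality.} Let $K_f=\iu[A,\diag f]$, with extreme eigenvalues $\lambda_-\le0\le\lambda_+$. Its diagonal vanishes, and $(K_f^2)_{xx}=\Gamma f(x)$. In the real case $\overline{K_f}=-K_f$, so $\lambda_-=-\lambda_+$ and $\Gamma f\le\lambda_+^2$. In general, the diagonal of $(\lambda_+-K_f)(K_f-\lambda_-)\succeq0$ gives
\[
\Gamma f\le\lambda_+|\lambda_-|\le\lambda_+\|A\|\osc f .
\]
Since $(\osc f)^2\le D^2\max\Gamma f$, in both cases $\osc f\le\Lambda\lambda_+$.

For a Hermitian matrix $\rho$, let $\Phi(\rho)\in\R^\V$ be the diagonal of $-\iu[A,\rho]$, so that $f\cdot\Phi(\rho)=\tr(K_f\rho)$. The compact convex set $\{\Phi(\rho):\rho\succeq0,\ \tr\rho=\Lambda\}$ has support function $\Lambda\lambda_+\ge\osc f$. Hence, for any probability vectors $p,p'$, there is $\rho$ with
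\begin{equation}\label{EQ_static}
\rho\succeq0,\qquad\tr\rho=\Lambda,\qquad\Phi(\rho)=p'-p .
\end{equation}

\emph{Relaxed paths.} A continuous, piecewise $C^1$ path $p(t)$ of probability vectors is \emph{relaxed} if $\dot p=\Phi(\rho)$ for a piecewise continuous $\rho(t)\succeq0$ with $\diag\rho\le p$ entrywise. As $\Phi$ vanishes on diagonal matrices, one may require $\diag\rho=p$. Constant paths are relaxed, and so are concatenations and convex combinations of relaxed paths.

For a complex correlation matrix $\Xi$, let $G(\Xi)_{xy}=\im(A_{xy}\Xi_{yx})$. This matrix is real and antisymmetric. If $\Xi(t)$ is piecewise continuous and a real unit vector $a(t)$ solves
\begin{equation}\label{EQ_moduli}
\dot a=G(\Xi(t))\,a,
\end{equation}
then $p_x=a_x^2$ is relaxed, with $\rho_{xy}=a_x\Xi_{xy}a_y$. Conversely, by the same formula, the entrywise square root of a positive relaxed path solves an equation of the form \eqref{EQ_moduli}.

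\emph{Partial transfer.} Fix $x,y\in\V$, and take $\rho$ as in \eqref{EQ_static} with $\Phi(\rho)=\be_y-\be_x$. Let $\mu$ be the uniform probability vector. The path
\[
p(t)=\frac34\Big(\be_x+\frac t{6\Lambda}(\be_y-\be_x)\Big)+\frac{\diag\rho}{8\Lambda}+\frac\mu8,\quad0\le t\le6\Lambda,
\]
is positive and relaxed, since $\dot p=\Phi(\rho/(8\Lambda))$. Let $O$ be the orthogonal propagator of the associated equation \eqref{EQ_moduli}. It maps $\sqrt{p(0)}$ to $\sqrt{p(6\Lambda)}$, and these vectors make angles at most $\pi/6$ with $\be_x$ and $\be_y$ respectively. Thus $O_{yx}\ge\cos(\pi/3)=1/2$.

Square the solution of the same equation that starts at $\be_x$, and the one that ends at $\be_y$. This gives two relaxed paths of duration $6\Lambda$: one from $\be_x$ to a vector $\ge\be_y/4$, and one from a vector $\ge\be_x/4$ to $\be_y$.

\emph{Complete transfer.} Fix probability vectors $p,p'$. By convex combination, for every $w\in\V$ there are relaxed paths of duration $6\Lambda$ from $p$ to some $P_w\ge\be_w/4$, and from some $P'_w\ge\be_w/4$ to $p'$. Take $\rho_w$ as in \eqref{EQ_static} with $\Phi(\rho_w)=P'_w-P_w$.

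The vectors $\diag\rho_w/\Lambda$ are the rows of a stochastic matrix. Let $\nu$ be a stationary law of this matrix, and let $P,P',\rho$ be the $\nu$-averages of $P_w,P'_w,\rho_w$. Then
\[
P\ge\nu/4,\quad P'\ge\nu/4,\quad\diag\rho=\Lambda\nu,\quad\Phi(\rho)=P'-P .
\]
The segment from $P$ to $P'$, traversed in time $4\Lambda$, is therefore relaxed. Concatenating it with the two averaged paths joins $p$ to $p'$ in time $16\Lambda$.

\emph{Rounding.} Let $\Omega$ be real and antisymmetric. Then $\sum_{x,y}\Omega_{xy}G(\Xi)_{xy}=\tr(M\Xi)$, where $M_{xy}=-\iu\Omega_{xy}A_{xy}$ is Hermitian with zero diagonal. Set
\[
\hat M=\begin{pmatrix}\re M&-\im M\\ \im M&\re M\end{pmatrix},
\]
and define $\hat\Xi$ likewise. We have $\tr(\hat M\hat\Xi)=2\tr(M\Xi)$. For $\sigma=(\sigma',\sigma'')$ and $z=(\sigma'+\iu\sigma'')/\sqrt2$, we have $\sigma^T\hat M\sigma=2\tr(Mzz^\dagger)$. As $\Omega$ is arbitrary, \eqref{EQ_Groth} and separation give
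\begin{equation}\label{EQ_hull}
G(\Xi)/\gamma\in\operatorname{conv}\{G(zz^\dagger):\ |z_x|=1\text{ for all }x\}.
\end{equation}
In the real case $\re M=0$, so one may take $\gamma=1.79$.

\emph{Realisation.} Given two states, join their populations by a relaxed path of duration $16\Lambda$. Make it positive by mixing in an arbitrarily small multiple of $\mu$, and slow it down by the factor $\gamma$. By \eqref{EQ_hull} and the Trotter formula, its square root is a uniform limit of solutions of $\dot a=G(zz^\dagger)a$ with piecewise constant unimodular $z(t)$. Close enough to the limit, these solutions are positive.

By Kronecker's theorem and non-resonance, the matrices $e^{-\iu\theta B}$ approximate every diagonal unitary matrix up to a global phase. Each of them is a limit of propagators of \eqref{EQ_system} in vanishing time. The phases of the state can thus be reset at will. If $\psi_x=z_xa_x$ and $u=0$ during a time $h$, the moduli become
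\[
a+h\,G(zz^\dagger)a+O(h^2),
\]
uniformly for $a$ in a compact subset of the open positive orthant. Alternating resets and free evolutions therefore implements a convergent Euler scheme. The small change made to the initial state is not amplified, because propagators are unitary. Hence, within any time larger than $16\gamma\Lambda$, any state can be brought arbitrarily close to any other, up to a global phase.

To fix that phase, make two such transfers through an eigenvector $\phi_x$ with $E_x\ne0$, and insert a pulse $e^{-\iu\theta B}$ between them. The states reachable within any time larger than $32\gamma\Lambda$ are then dense in the sphere.

\emph{Exactness.} We argue as in \cite[Lemma~8]{Harmonique}. The gaps of $B$ are distinct, so real polynomials in $\operatorname{ad}_{\iu B}$, applied to $\iu A$, isolate the two off-diagonal generators of each edge with $A_{xy}\ne0$. These edges form a connected graph because $D<\infty$. The Lie algebra generated by $\iu A$ and $\iu B$ thus contains $\mathfrak{su}(d)$, which is transitive on the sphere. By Krener's theorem \cite{Krener}, the states that can be steered exactly to a given target within any given positive time form a set with nonempty interior. This set meets the dense set above, so $\tau_{SS}\le32\gamma\Lambda$.
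\end{IEEEproof}

\section{Lower Bounds}\label{SEC_lower}

\emph{Generic chains.} For the Haar model, the control time can vanish as the dimension grows \cite{Random}. For a Gaussian Ising chain it does not.

\begin{IEEEproof}[Proof of Corollary~\ref{COR_Ising}]
By Proposition~\ref{PRO_nonres}, $B$ is almost surely non-resonant. Condition on $B$ and on the two-body part of $A$, and apply \eqref{EQ_real} with $\eta=1$.

For the chain, take $F=B$ in \eqref{EQ_Ehrenfest}. Testing $B$ on joint eigenvectors of the $X_j$ shows that the numerator is at least $2\sum_j|\beta_j|$, where the $\beta_j$ are the transverse fields of $B$. Each term of \eqref{EQ_Ising} overlaps a bounded number of others, so $\|[A,B]\|$ is at most $C$ times the sum of the squares of all the coefficients. The law of large numbers concludes.
\end{IEEEproof}

\emph{Optimality.} A single weak site can slow down the whole system.

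\begin{proposition}\label{PRO_sharp}
Let $A^0=0$, let $g$ be uniform on $[-\eta/2,\eta/2]^{2n}$, and let $0<s\le1$. There is a non-resonant Ising chain $B$ such that
\[
\Prob\big(\tau_{SS}\ge1/(s\eta)\big)\ge1-e^{-ns}.
\]
\end{proposition}

\begin{IEEEproof}
The matrix $\sum_j2^{-j}Z_j$ has simple spectrum, and by Proposition~\ref{PRO_nonres} it is a limit of non-resonant Ising chains. By continuity of the spectral projections, one of these chains $B$ commutes with Hermitian matrices $F_1,\dots,F_n$ of spectrum $\{\pm1\}$ such that $\|F_j-Z_j\|\le s/(2n)$. Since $\|A\|\le n\eta$,
\[
\|[A,F_j]\|\le2|g_{n+j}|+s\eta .
\]
With probability $1-(1-s)^n$, some $j$ has $|g_{n+j}|\le s\eta/2$. Apply \eqref{EQ_Ehrenfest} to this $F_j$.
\end{IEEEproof}

For $\delta\le1/2$, the choice $s=2\delta/n$ gives $\tau_{SS}\ge n/(2\eta\delta)$ with probability larger than $\delta$. The dependence of \eqref{EQ_real} on $n$, $\eta$ and $\delta$ is thus optimal up to the factor $\ln^4n$.

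\emph{Role of the hypotheses.} The next statement is a version of the counting argument of \cite{Poulin}.

\begin{proposition}\label{PRO_count}
Suppose that every state is reachable from $\psi_0$ in time at most $T$, and let $N=\lfloor4\|A\|^2T^2\rfloor+1$. Then
\begin{equation}\label{EQ_count}
(N+1)\ln(1+\mathcal N)\ge(2^n-1)\ln\tfrac43
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] the controls used satisfy $|u|\le u_{\max}$, and $\mathcal N=1+12NT\|B\|u_{\max}$;
\item[(b)] $B$ is a real combination of $m$ commuting Pauli strings, and $\mathcal N=(39Nm)^m$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $Q(t)=\exp(-\iu B\int_0^tu)$. In both cases, all possible values of $Q$ lie within $1/(12N)$ of a fixed set of at most $\mathcal N$ unitary matrices: discretise $\int u$ in case (a), and the $m$ rotation angles in case (b).

A state reached at time $t_f\le T$ equals $Q(t_f)U\psi_0$, where $U$ is the propagator on $[0,T]$ of the Hamiltonian $\tilde A(t)$ equal to $Q^\dagger AQ$ until $t_f$ and to $0$ afterwards. Split $[0,T]$ into $N$ intervals of length $h$. Draw independent uniform times $t_k$ in them, and put $U_k=e^{-\iu h\tilde A(t_k)}$. On the $k$-th interval, both the exact propagator and $\E U_k$ are within $h^2\|A\|^2/2$ of $I-\iu\int\tilde A$. Hence $\|U-\E\,U_N\cdots U_1\|\le1/4$. For some choice of the $t_k$, the vector $Q(t_f)U_N\cdots U_1\psi_0$ thus has overlap at least $3/4$ with the final state.

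Each $U_k$ is $I$ or $Q(t_k)^\dagger e^{-\iu hA}Q(t_k)$. Discretising the values of $Q$ changes the overlap by at most $(2N+1)/(12N)\le1/4$. Every state therefore has overlap of modulus at least $1/2$ with one of at most $(1+\mathcal N)^{N+1}$ unit vectors. Each of them accounts for a fraction $(3/4)^{d-1}$ of the sphere, and \eqref{EQ_count} follows.
\end{IEEEproof}

If $\|A\|$, $\|B\|$ and $T$ are polynomial in $n$, case (a) forces $\ln u_{\max}\ge2^n/\mathrm{poly}(n)$ for large $n$. If $B$ has the form \eqref{EQ_Ising} with all $\beta_j=0$, case (b) gives $\|A\|\,\tau_{SS}\ge2^{n/2}/\mathrm{poly}(n)$, even with unbounded controls. For a real drift of polynomial norm satisfying Assumption~\ref{ASS_field} with $\eta$ fixed, an arbitrarily small generic change in the coefficients of such a $B$ therefore lowers the control time from exponential to nearly linear, in probability.

\section{Conclusion}

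With one unbounded input, a non-resonant control Hamiltonian and a random one-body field in a drift of polynomial norm, the control time of $n$ spins is polynomial in $n$ with probability close to one. For real Hamiltonians it is $O(n\ln^4n)$, whereas the MST weight is exponential. Haar-distributed eigenvectors and independent couplings are not needed: $2n$ random coefficients suffice, whatever the eigenbasis. For these systems, the exponential cost of reaching all states comes from the constraint on the amplitude, and the drift alone imposes only a polynomial one. Two questions remain open: the order of $\tau_{SS}$ for the Gaussian Ising chain, between the two bounds of Corollary~\ref{COR_Ising}, and the validity of \eqref{EQ_real} for complex Hamiltonians.

\appendix[Proof of Proposition~\ref{PRO_nonres}]

\emph{Reduction to one example.} For a nonzero integer vector $c$ with zero sum, let $P_c(B)=\prod_\varpi\sum_xc_xE_{\varpi(x)}$, where $\varpi$ runs over the permutations of $\V$. Being symmetric in the eigenvalues, $P_c$ is a homogeneous polynomial in the entries of $B$. If $B^*\in\mathcal I_{\mathcal G}$ is non-resonant, then $s\mapsto P_c(B^0+sB^*)$ has leading coefficient $P_c(B^*)\ne0$. The zero set of $P_c$ in $B^0+\mathcal L$ is then negligible, and there are countably many $c$. It remains to find $B^*$, and we may assume that $\mathcal G$ is a tree.

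\emph{Induction.} We construct a non-resonant $B\in\mathcal I_{\mathcal G}$ in whose real eigenbasis no $Z_j$ has a zero entry. For one spin, take $X+Z$. Given such a $B$, of size $N$, attach a leaf $0$ to a site $v$, put $V=Z_v$, and consider
\[
B+\frac h2\,\frac{X_0+Z_0}{\sqrt2}+JZ_0V .
\]
At $J=0$ the eigenvalues are $E_x+sh/2$, $s=\pm1$, and they are simple for all but finitely many $h$. In the eigenbasis of the new spin, $Z_0$ has diagonal entries $s/\sqrt2$ and off-diagonal entries $1/\sqrt2$.

Eigenvalues and eigenvectors are analytic in $J$ near $0$. For each of the countably many quantities that must not vanish, we exhibit a Taylor coefficient in $J$ that is a nonzero rational function of $h$. It then suffices to choose $h$, and afterwards a small $J$, outside countable sets.

\emph{Eigenvalues.} The coefficients of $J$ and $J^2$ in the eigenvalue $E_{x,s}$ are $sV_{xx}/\sqrt2$ and
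\[
\frac12\sum_{y\ne x}\frac{V_{xy}^2}{E_x-E_y}+\frac12\sum_y\frac{V_{xy}^2}{E_x-E_y+sh}.
\]
Let $\sum c_{x,s}=0$, and suppose that both coefficients of $\sum c_{x,s}E_{x,s}$ vanish identically in $h$. For $x\ne y$, the gaps being distinct, the second has residue $\frac12V_{xy}^2(c_{x,+}-c_{y,-})$ at $h=E_y-E_x$. Thus $c_{x,+}=c_{y,-}$ whenever $x\ne y$. If $N\ge4$, then $c$ is constant, hence zero. If $N=2$, then $c_{1,+}=c_{2,-}=-c_{2,+}=-c_{1,-}$, and the first coefficient equals $\sqrt2\,c_{1,+}(V_{11}-V_{22})$. Since $V_{22}=-V_{11}\ne0$, again $c=0$.

\emph{Entries.} Consider the entry between the eigenvectors $(x,s)$ and $(y,s')$, and put $\omega=E_y-E_x$. For $Z_0$, it is nonzero at $J=0$ if $x=y$. If $x\ne y$, its coefficient of $J$ is
\[
\frac{V_{xy}}2\Big(\frac1{\omega+sh}-\frac1{\omega-sh}\Big)\quad\text{or}\quad sV_{xy}\Big(\frac1{\omega-sh}-\frac1\omega\Big),
\]
according as $s'=s$ or $s'=-s$. Neither is identically zero.

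For $O=Z_j$ with $j\ne0$, the entry is nonzero at $J=0$ if $s'=s$. If $s'=-s$, its coefficient of $J$ is
\[
\frac1{\sqrt2}\sum_k\Big(\frac{O_{xk}V_{ky}}{E_y-E_k-sh}+\frac{V_{xk}O_{ky}}{E_x-E_k+sh}\Big).
\]
For $k\notin\{x,y\}$, the pole at $sh=E_y-E_k$ occurs in exactly one term. If there is no such $k$, then $N=2$, $x\ne y$ and $O=V$. The terms with a pole at $sh=\omega$ then sum to $V_{xy}(V_{xx}-V_{yy})/(\sqrt2(\omega-sh))\ne0$. This completes the induction.\hfill\IEEEQED

\end{document}
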